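\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\Ls}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Det}{\mathfrak D}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[An Order Barrier for MIM]{An Order Barrier for the Deep Mixed Residual Method, and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a small loss implies a small error when the Deep Mixed Residual method (MIM) is applied to $\Delta^nu=f$ with clamped boundary conditions. On the square, the answer is yes if and only if $2n\le8$. For every order $2n\ge10$, and on the cube of every dimension $d\ge2$, there are two-layer networks whose loss tends to zero and which converge to a wrong solution. This holds for the first-order and second-order least squares systems and for physics-informed neural networks. For the first-order system it holds even when the boundary conditions are enforced exactly. For the clamped plate on a polygon, the penalized losses fail exactly when some angle is at least $2\arccos\frac14\approx151.04^\circ$. We then remove the barrier by weighting the residuals with powers of the distance to the boundary. The weighted first-order loss has the same number of unknowns and uses the same activation function. It is equivalent to the squared error in a weighted norm, for every order and on every bounded Lipschitz domain. On convex domains the constants do not depend on the dimension.
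\end{abstract}

\maketitle

\section{Introduction}

Elliptic equations of high order model plates, phase transitions and materials with strain gradients. Their classical discretization needs either very smooth elements or a splitting into equations of lower order, and its cost grows quickly with the dimension.

Neural network solvers replace the mesh by the minimization of a loss function. The Deep Ritz Method \cite{EY} minimizes an energy, and Physics-Informed Neural Networks (PINNs) \cite{RPK} minimize the squared residual. The Deep Mixed Residual method (MIM) \cite{LZCC,LWDC} gives the derivatives of the solution their own network outputs. An equation of any order then needs only first derivatives of the network, and boundary conditions can be built into the outputs.

In this work we study whether this reduction is sound. For $\Delta^nu=f$, the first-order loss of MIM is
\begin{equation}\label{eq:intro}
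\begin{aligned}
\|\operatorname{div}\boldsymbol\psi_{n-1}-f\|^2
&+\sum_{i=0}^{n-1}\|\nabla\phi_i-\boldsymbol\psi_i\|^2
+\sum_{i=0}^{n-2}\|\operatorname{div}\boldsymbol\psi_i-\phi_{i+1}\|^2\\
&+\lambda\|B(\phi_0,\boldsymbol\psi_0,\dots,\boldsymbol\psi_{n-1})-\boldsymbol g\|^2_{L^2(\partial\Omega)},
\end{aligned}
\end{equation}
where $B$ is a boundary operator. Bai, Chen, Du and Sun \cite{BCDS} proved error estimates on the cube for every $n$, when $B$ places one Dirichlet, Neumann or Robin condition on each of $u,\Delta u,\dots,\Delta^{n-1}u$. Such problems are chains of second-order problems. The basic boundary condition that does not split in this way is the clamped condition, which prescribes $u,\partial_\nu u,\dots,\partial_\nu^{n-1}u$. It is the Dirichlet problem of the operator $\Delta^n$ itself.

For this problem we find a barrier. On the square, \eqref{eq:intro} controls the $L^2$ error up to order eight. From order ten on, it does not control the error even in the sense of distributions on an interior ball. The cause is a singularity at the right angles of the domain. We locate it for every $n\ge5$ and show that it produces wrong limits of minimizing sequences. We then give a weighted loss for which no such limits exist.

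\subsection{Related works}
Zeinhofer, Masri and Mardal \cite{ZMM} derive error estimates for residual minimization from coercivity, possibly in a weak norm. For Poisson's equation, an $L^2$ boundary penalty gives control in $H^{1/2}$ and in no higher Sobolev norm \cite{MZ}. MIM was analyzed for second-order equations in \cite{LTYZ,GFSD} and for high-order equations in \cite{BCDS}. The closest work on the clamped problem is that of Bai, Gai and Lu \cite{BGL}. They treat $n=2$ on smooth domains, with a Barron solution and networks bounded a priori, and they expect the approach to extend to higher orders. Our results do not contradict \cite{BCDS,BGL}. They show that, for clamped problems of order at least ten on the cube, an a priori bound cannot simply be dropped. They also show that for generic data such a bound keeps the loss away from zero. Wrong limits of residual minimization are known for nonlinear equations such as conservation laws \cite{ETO}.

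Our tools come from the theory of corner singularities \cite{K,KMR1,KMR2}. The biharmonic characteristic equation is classical; see \cite{BR}. The test function we use along an edge is a quasi-dual singular function in the sense of \cite{CDY}. The phenomenon resembles the plate paradoxes of Babu\v ska and Sapondzhyan \cite{BP,NS}, which concern simply supported plates. The boundary norm matters here: if tangential derivatives of the data are also measured, the biharmonic Dirichlet problem is well posed on Lipschitz domains \cite{DKV}. Weighted residuals have been used against corner singularities for second-order equations \cite{LMW} and Maxwell's equations \cite{CD}. Our dimension-free constants rest on Owen's Hardy--Rellich inequality \cite{O}.

\subsection{Our contributions}
\begin{itemize}
\item We determine all orders for which the clamped MIM and PINN losses are stable on the square. In every remaining order we obtain wrong limits on cubes of every dimension $d\ge2$.
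\item We determine all polygons on which the penalized losses are stable for the clamped plate.
\item We prove that, for every $n\ge5$, the clamped problem in a right angle has a singular solution that is not in $H^{2n-1}$. The proof reduces the characteristic equation to an eigenvalue problem for a Hankel matrix that is close to rank one.
\item We construct a first-order loss that is bounded and coercive in one norm, for every order and with no regularity assumption on the solution.
\end{itemize}

Section \ref{sec:main} states the results. Section \ref{sec:proof} derives them from facts about corner exponents, proved in Section \ref{sec:exp}, and from a weighted coercivity estimate, proved in Section \ref{sec:weight}.

\section{Main results}\label{sec:main}

\subsection{Model problem}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $\nu$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, and $(\cdot,\cdot)$ and $(\cdot,\cdot)_\partial$ for the bilinear integral pairings on $\Omega$ and $\partial\Omega$. For data $f\in L^2(\Omega)$ and $g\in C^\infty(\overline\Omega)$, let $u^*$ be the unique solution of
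\begin{equation}\label{eq:pde}
\Delta^nu=f\quad\text{in }\Omega,\qquad u-g\in H^n_0(\Omega).
\end{equation}
For $g=0$ we write $u^*=Gf$. The operator $G$ is symmetric on $L^2(\Omega)$.

Put $D_j=\nabla$ for odd $j$ and $D_j=\operatorname{div}$ for even $j$, and let $\D^j=D_j\cdots D_1$. Thus $\D^{2k}=\Delta^k$ and $\D^{2k+1}=\nabla\Delta^k$. On $\partial\Omega$, put $\gamma_jV=V$ for even $j$ and $\gamma_jV=\nu\cdot V$ for odd $j$. The clamped condition prescribes the traces $\gamma_j\D^ju$ for $0\le j<n$.

\subsection{Loss functions and neural networks}
Write $U=(U_0,\dots,U_{2n-1})$ for $(\phi_0,\boldsymbol\psi_0,\dots,\phi_{n-1},\boldsymbol\psi_{n-1})$. With the convention $U_{2n}=f$, the residuals are $R_j=D_jU_{j-1}-U_j$. For a fixed $\lambda>0$, the loss \eqref{eq:intro} becomes
\begin{equation}\label{eq:loss}
\Ls(U)=\sum_{j=1}^{2n}\|R_j\|^2+\lambda\sum_{j=0}^{n-1}\|\gamma_j(U_j-\D^jg)\|^2_{L^2(\partial\Omega)}.
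\end{equation}
Four methods arise by minimizing $\Ls$ over four classes:
\begin{itemize}
\item $\U_1$, all $U\in C^\infty(\overline\Omega)$ (first-order system);
\item $\U_2$, those with $U_{2k+1}=\nabla U_{2k}$ for all $k$ (second-order system);
\item $\U_{\rm P}$, those with $U_j=\D^jU_0$ for $j<2n$ (PINN);
\item $\U_{\rm E}$, those with $\gamma_j(U_j-\D^jg)=0$ for $j<n$ (first-order system with exact boundary conditions).
\end{itemize}
We have $\U_{\rm P}\subset\U_2\subset\U_1$ and $\U_{\rm E}\subset\U_1$.

\begin{definition}
A class is \emph{stable} if there is $C$ such that $\|U_0-u^*\|^2\le C\Ls(U)$ for all data and all $U$ in the class. A nonzero $S\in L^2(\Omega)$ is a \emph{spurious mode} of the class if, for all data and every $t\in\R$, the class contains a sequence $U^k$ with
\[
\Ls(U^k)\to0\qquad\text{and}\qquad U^k_0\to u^*+tS\ \text{ in }L^2(\Omega).
\]
\end{definition}

These sequences can be replaced by two-layer networks. Indeed, such networks are dense in $C^k(\overline\Omega)$ when the activation is of class $C^k$ and is not a polynomial \cite[Theorem 4.1]{P}. So one may use $\mathrm{ReQU}=\mathrm{ReLU}^2$ for $\U_1$, $\mathrm{ReLU}^3$ for $\U_2$, and $\tanh$ for $\U_{\rm P}$. For $\U_{\rm E}$ on the cube, each constrained component of $U_j-\D^jg$ is a smooth function times $\prod_ix_i(1-x_i)$ or times $x_i(1-x_i)$. One replaces that smooth function by a ReQU network, which keeps the boundary conditions exact.

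\subsection{Main results}

\begin{theorem}[Order barrier]\label{thm:order}
Let $\Omega=(0,1)^d$.
\begin{enumerate}[\rm(i)]
\item If $d=2$ and $n\le4$, all four classes are stable.
\item If $d\ge2$ and $n\ge5$, the four classes have a common spurious mode $S$, and $\Delta^nS=0$.
\item In case {\rm(ii)}, let $g=0$ and $(f,S)\ne0$. Then every sequence in $\U_1$ with $\Ls(U^k)\to0$ satisfies $\|U^k\|\to\infty$.
\end{enumerate}
\end{theorem}

Since $S$ is real analytic, the error in (ii) is present in every interior ball. By (iii), networks with bounded outputs cannot make the loss small, whatever their width, unless $f$ lies in a fixed closed hyperplane. This applies to some $f\in C_c^\infty(\Omega)$. A PINN with exact boundary conditions is always stable, because $G$ is bounded. The failure of $\U_{\rm E}$ is therefore caused by the reduction of order itself.

On other polygons, the failure begins at order four.

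\begin{theorem}[Critical angle for plates]\label{thm:plate}
Let $n=2$, let $\Omega\subset\R^2$ be a Lipschitz polygon, and put $\omega_*=2\arccos\frac14$. If all interior angles are smaller than $\omega_*$, then $\U_1$, $\U_2$ and $\U_{\rm P}$ are stable. Otherwise they have a common spurious mode. In particular, they are stable on the regular $k$-gon if and only if $k\le12$.
\end{theorem}

To remove the barrier, let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $|V|_j=\|\delta^{j-n}V\|$. Define
\[
\Ls_\delta(U)=\sum_{j=1}^{2n}|R_j|_j^2,\qquad
\|V\|_X^2=\sum_{j=0}^{2n-1}\big(|V_j|_j^2+|D_{j+1}V_j|_{j+1}^2\big),
\]
and let $X$ be the space of tuples for which this norm is finite. Write $U^g=(\D^jg)_{j<2n}$ and $U^*=(\D^ju^*)_{j<2n}$. Given a network with outputs $W_0,\dots,W_{2n-1}$, set
\begin{equation}\label{eq:ansatz}
U_j=\D^jg+\delta^{n-j}W_j .
\end{equation}
Then $U\in U^g+X$, and the loss has bounded coefficients and no boundary term:
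\[
\Ls_\delta(U)=\sum_{j=1}^{2n}\big\|\delta D_jW_{j-1}+(n-j+1)\nabla\delta\cdot W_{j-1}-W_j\big\|^2 .
\]
Here $W_{2n}=\delta^n(f-\Delta^ng)$, and the dot is ordinary multiplication when $W_{j-1}$ is scalar.

\begin{theorem}[Weighted first-order system]\label{thm:weight}
Let $\Omega$ be a bounded Lipschitz domain and $n\ge1$. Then $U^*\in U^g+X$, and every $U\in U^g+X$ satisfies
\begin{equation}\label{eq:equiv}
C^{-1}\|U-U^*\|_X^2\le\Ls_\delta(U)\le2\|U-U^*\|_X^2 .
\end{equation}
The constant $C$ depends only on $n$ and $\Omega$, and only on $n$ if $\Omega$ is convex. The infimum of $\Ls_\delta$ over two-layer ReQU networks in \eqref{eq:ansatz} is zero, and every minimizing sequence converges to $U^*$ in the norm of $X$. If $\widehat U$ minimizes an empirical loss $\widehat\Ls_\delta$ over a set $\mathcal F\subset U^g+X$, then
\begin{equation}\label{eq:cea}
\|\widehat U-U^*\|_X^2\le2C\Big(\inf_{U\in\mathcal F}\|U-U^*\|_X^2+\sup_{U\in\mathcal F}|\Ls_\delta(U)-\widehat\Ls_\delta(U)|\Big).
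\end{equation}
\end{theorem}

The norm of $X$ controls $U_0-u^*$ in $H^1(\Omega)$ and the energy variable $U_n-\D^nu^*$ in $L^2(\Omega)$.

\section{Proof of main results}\label{sec:proof}

Replacing $U$ by $U-U^g$ and $f$ by $f-\Delta^ng$, we assume from now on that $g=0$.

\subsection{Duality}
Let $\U$ be $\U_{\rm P}$ or $\U_{\rm E}$. Let $T:\U\to Y$ be the linear map that lists the residuals for $f=0$, where $Y$ is a product of $L^2$ spaces. Explicitly,
\[
TU=\big(\Delta^nU_0,(\gamma_j\D^jU_0)_{j<n}\big)\ \text{ on }\U_{\rm P},\qquad
TU=(R_1,\dots,R_{2n})\ \text{ on }\U_{\rm E}.
\]
Call $h\in L^2(\Omega)$ \emph{admissible} if there is $y\in Y$ with
\begin{equation}\label{eq:adm}
(h,U_0)=(y,TU)_Y\qquad\text{for all }U\in\U.
\end{equation}
Let $z$ denote the component of $y$ paired with $R_{2n}$. For $\U_{\rm P}$, let $\beta_0,\dots,\beta_{n-1}\in L^2(\partial\Omega)$ denote the other components.

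\begin{lemma}\label{lem:dual}
In both cases the following hold.
\begin{enumerate}[\rm(a)]
\item Identity \eqref{eq:adm} implies $z=Gh$.
\item If $S\ne0$ is orthogonal to all admissible $h$, then $S$ is a spurious mode and $\Delta^nS=0$.
\item On the cube, every admissible $h$ belongs to
\[
\mathcal R=\{h\in L^2(\Omega):\ \Delta^kGh\in H^1(\Omega)\text{ for }0\le k<n\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A tilde denotes extension by zero. For $\U_{\rm P}$, the trace theorem gives $|(z,\Delta^nu)|\le C\|u\|_{H^n(\R^d)}$ for $u\in C_c^\infty(\R^d)$. By the Fourier transform $\tilde z\in H^n(\R^d)$, so $z\in H^n_0(\Omega)$. Test functions supported in $\Omega$ give $\Delta^nz=h$.

For $\U_{\rm E}$, put $y_0=h$ and test with one nonzero component $U_j$ at a time. This gives $y_j=-D_jy_{j+1}$ in $\Omega$, that is,
\begin{equation}\label{eq:y}
y_j=(-1)^j\D^{2n-j}z,\qquad0\le j\le2n.
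\end{equation}
The components with $j\ge n$ are unconstrained. For these $j$, \eqref{eq:y} therefore holds on $\R^d$ for the extensions by zero. Hence $\D^n\tilde z\in L^2(\R^d)$, and again $z=Gh$.

(b) The orthogonal complement of $\{(U_0,TU):U\in\U\}$ in $L^2(\Omega)\times Y$ consists of the pairs $(h,-y)$ satisfying \eqref{eq:adm}. Let $\boldsymbol f\in Y$ have $f$ in the place of $R_{2n}$ and zeros elsewhere. For each such pair, (a) gives
\[
(h,u^*+tS)-(y,\boldsymbol f)_Y=(h,Gf)-(Gh,f)=0.
\]
So $(u^*+tS,\boldsymbol f)$ is a limit of pairs $(U_0,TU)$, as required. For $\varphi\in C_c^\infty(\Omega)$, integration by parts shows that $\Delta^n\varphi$ is admissible. Thus $\Delta^nS=0$.

(c) For $\U_{\rm E}$ this follows from \eqref{eq:y}. For $\U_{\rm P}$, put $\beta_j=0$ for $j\ge n$ and $v_n=h$. For $k=0,\dots,n-1$, let $v_{n-k-1}\in H^1(\Omega)$ solve the Neumann problem
\[
-(\nabla v_{n-k-1},\nabla\varphi)=(v_{n-k}-c_k,\varphi)-(\beta_{2k},\varphi)_\partial,\qquad\varphi\in H^1(\Omega),
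\]
where the constant $c_k$ is chosen for solvability. Let $\varphi$ be a nonconstant element of the cosine basis, with $-\Delta\varphi=\Lambda\varphi$. The traces $\gamma_j\D^j\varphi$ vanish for odd $j$. Hence \eqref{eq:adm} gives
\[
(-\Lambda)^n(z,\varphi)=(h,\varphi)-\sum_k(-\Lambda)^k(\beta_{2k},\varphi)_\partial=(-\Lambda)^n(v_0,\varphi).
\]
So $z-v_0$ is constant, and then $\Delta^kz-v_k$ is constant for every $k<n$.
\end{proof}

\subsection{Corner exponents}
Consider the sector $0<\theta<\omega$ in polar coordinates, where $\omega\in(0,2\pi)\setminus\{\pi\}$. We call $\mu\in\mathbb C$ an \emph{exponent} if there is a nonzero function
\begin{equation}\label{eq:hom}
w=r^{n-1+\mu}\Phi(\theta),\qquad\Delta^nw=0,\qquad\Phi\in C^\infty[0,\omega]\cap H^n_0(0,\omega).
\end{equation}
We use the following form of Kondrat'ev's theorem \cite{K,KMR1}.

\begin{lemma}\label{lem:K}
Each vertical strip of finite width contains finitely many exponents. Let $\Omega$ be a polygon and $z=Gh$ with $h\in L^2(\Omega)$. Away from the vertices, $z$ is in $H^{2n}$ up to the boundary, with norm at most $C\|h\|$. Fix a vertex and $s\in(0,n)$ such that no exponent has real part $s$. Near that vertex,
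\[
z=\sum_{0<\Re\mu<s}w_\mu+z_s,\qquad\sum_{|\alpha|\le2n}\big\|r^{|\alpha|-n-s}\partial^\alpha z_s\big\|_{L^2}\le C\|h\|.
\]
The sum runs over exponents. Each $w_\mu=r^{n-1+\mu}\sum_l(\log r)^l\Phi_{\mu,l}(\theta)$ solves the homogeneous clamped problem in the sector. It lies in a fixed finite-dimensional space and depends linearly and continuously on $h$.
\end{lemma}

Two elementary facts will be used with this expansion. First, if $w_\mu\ne0$, then the coefficient of its highest power of $\log r$ is a solution \eqref{eq:hom}. We call it the \emph{leading part} of $w_\mu$. Second, no nontrivial linear combination of the functions $r^a(\log r)^l$ with $\Re a\le-\frac12$ is square integrable near $r=0$.

The next three lemmas are proved in Section \ref{sec:exp}.

\begin{lemma}\label{lem:nondeg}
If $\mu$ is an exponent, so is $-\mu$. Every nonzero solution \eqref{eq:hom} satisfies $\Delta^{n-1}w\not\equiv0$.
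\end{lemma}

\begin{lemma}\label{lem:plate}
Let $n=2$. If $\omega<\omega_*$, there is no exponent with $0<\Re\mu\le\frac32$. If $\omega_*\le\omega<\pi$, there is an exponent in $(1,\frac32]$. If $\omega>\pi$, there is one in $(\frac12,1)$.
\end{lemma}

\begin{lemma}\label{lem:right}
Let $\omega=\pi/2$. If $n\le4$, there is no exponent with $0<\Re\mu\le n-\frac12$. If $n\ge5$, there is an exponent with $0<\Re\mu<n-1$.
\end{lemma}

\subsection{Polygons}

\begin{proposition}\label{prop:poly}
Let $\Omega$ be a Lipschitz polygon.
\begin{enumerate}[\rm(a)]
\item If no vertex has an exponent with $0<\Re\mu\le n-\frac12$, then $\U_1$ is stable.
\item If a vertex of angle $\omega$ has such an exponent $\mu_0$, and $\mu_0-n+1\notin\frac\pi\omega\mathbb Z$, then $\U_{\rm P}$ has a spurious mode.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $s\in(n-\frac12,n)$ so that no vertex has an exponent with $n-\frac12<\Re\mu\le s$. Let $v$ be a derivative of $z_s$ of order at most $2n-1$. By Lemma \ref{lem:K}, the functions $r^{-1/2}v$ and $r^{1/2}\nabla v$ have $L^2$ norm at most $C\|h\|$ near the vertex. In particular $v\in W^{1,1}$ there. Summing the scaled trace inequality over dyadic annuli shows that the trace of $v$ also has $L^2$ norm at most $C\|h\|$.

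(a) Let $z=Gh$ and define $y_j$ by \eqref{eq:y}. Now $z=z_s$ near every vertex. So for $j\ge1$ we have $y_j\in W^{1,1}(\Omega)$ and $\|y_j\|+\|y_j\|_{L^2(\partial\Omega)}\le C\|h\|$. The trace of $y_j$ vanishes for $j>n$. Green's formula gives, for $U\in\U_1$,
\begin{equation}\label{eq:green}
(h,U_0)-(z,f)=\sum_{j=1}^{2n}(y_j,R_j)-\sum_{j=1}^n(\gamma_jy_j,\gamma_{j-1}U_{j-1})_\partial .
\end{equation}
The left side is $(h,U_0-u^*)$, and the right side is at most $C\|h\|\Ls(U)^{1/2}$. Take $h=U_0-u^*$.

(b) Let $h$ be admissible for $\U_{\rm P}$. Formula \eqref{eq:green} remains valid for $f=0$ and $U\in\U_{\rm P}$ vanishing near the vertices. On an open side, the $n$ traces $\gamma_j\D^jU_0$ can be prescribed independently. Comparison with \eqref{eq:adm} therefore gives
\[
\partial_\nu\Delta^{n-1}z=\beta_0\in L^2(\partial\Omega).
\]
The contribution of $z_s$ to this trace is square integrable. That of $w_\mu$ is a combination of the functions $r^{\mu-n}(\log r)^l$, where $\Re(\mu-n)\le-\frac12$. Hence $\partial_\nu\Delta^{n-1}w_{\mu_0}=0$ on both sides of the sector.

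Suppose $w_{\mu_0}\ne0$, with leading part $w$. Then $\Delta^{n-1}w$ is harmonic, is homogeneous of degree $\mu_0-n+1$, and has zero Neumann data. It is nonzero by Lemma \ref{lem:nondeg}. This forces $\mu_0-n+1\in\frac\pi\omega\mathbb Z$, which was excluded.

So the continuous map $h\mapsto w_{\mu_0}$ vanishes on all admissible $h$. It is not the zero map. Indeed, if $w$ is a solution \eqref{eq:hom} for $\mu_0$ and $\zeta$ is a radial cutoff at the vertex, its complex-linear extension sends $\Delta^n(\zeta w)$ to $w$. Thus the admissible functions are not dense, and Lemma \ref{lem:dual}(b) applies.
\end{proof}

\subsection{The cube}

\begin{proposition}\label{prop:cube}
Let $\Omega=(0,1)^d$ with $d\ge2$. Suppose that the angle $\pi/2$ has an exponent $\mu_0$ with $0<\Re\mu_0<n-1$. Then some nonzero $S\in L^2(\Omega)$ is orthogonal to $\mathcal R$.
\end{proposition}

\begin{proof}
Write $\Omega=Q\times I$ with $Q=(0,1)^2$, and accordingly $\Delta=\Delta_Q+\Delta_I$. Use polar coordinates at the origin of $Q$. When $d=2$, the functions $\chi$ below are constants and $\Delta_I=0$.

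\emph{Step 1: decay at the edge.} Let $h\in\mathcal R$, $z=Gh$ and $\chi\in C_c^\infty(I)$. Put $z_\chi=\int_Iz\chi\in H^n_0(Q)$. Expanding $\Delta_Q=\Delta-\Delta_I$ gives
\[
\Delta_Q^kz_\chi=\sum_{l=0}^k\binom kl(-1)^l\int_I(\Delta^{k-l}z)\,\Delta_I^l\chi .
\]
Thus $\Delta_Q^nz_\chi\in L^2(Q)$ and $\Delta_Q^{n-1}z_\chi\in H^1(Q)$.

Apply Lemma \ref{lem:K} to $z_\chi$ with $s\in(n-1,n)$. The remainder and the terms with $\Re\mu>n-1$ are in $H^{2n-1}$ near the origin. Square integrability along almost every ray then gives $\nabla\Delta_Q^{n-1}w_\mu=0$ whenever $\Re\mu\le n-1$. Suppose $\Re\mu<n-1$ and $w_\mu\ne0$, with leading part $w$. Then $\Delta_Q^{n-1}w$ is constant and homogeneous of nonzero degree, so it vanishes. This contradicts Lemma \ref{lem:nondeg}. Only terms with $\Re\mu\ge n-1$ remain, and hence
\begin{equation}\label{eq:decay}
\|z_\chi\|_{L^2(Q\cap\{r<\rho\})}=O(\rho^{2n-1-\varepsilon})\qquad\text{for every }\varepsilon>0.
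\end{equation}

\emph{Step 2: construction of $S$.} Put $\kappa=n-1-\mu_0$, so that $\Re\kappa>0$. By Lemma \ref{lem:nondeg} there is a nonzero solution \eqref{eq:hom} of the form $K_0=r^\kappa\Phi(\theta)$. For $l=1,\dots,n$, choose $K_l$ clamped on both sides of the sector, with
\begin{equation}\label{eq:shadow}
\sum_{i=0}^l\binom ni\Delta_Q^{n-i}K_{l-i}=0 .
\end{equation}
We can take $K_l$ to be $r^{\kappa+2l}$ times a polynomial in $\log r$ with coefficients smooth in $\theta$. To see this, write $\Delta_Q^n(r^\ell\Phi)=r^{\ell-2n}A(\ell)\Phi$. With clamped conditions, $A(\ell)$ has a meromorphic inverse by the analytic Fredholm theorem. A right side $r^{\ell_0-2n}(\log r)^p\Psi(\theta)$ is then solved by the residue at $\ell_0$ of $p!\,(\ell-\ell_0)^{-p-1}r^\ell A(\ell)^{-1}\Psi$.

Fix $\chi\ne0$ and a smooth cutoff $\zeta(r)$ that equals one near zero and vanishes for $r\ge\frac12$. Put
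\[
K=\zeta\sum_{l=0}^nK_l\,\Delta_I^l\chi,\qquad S=K-G(\Delta^nK).
\]
Near the edge, the coefficients of $\Delta_I^l\chi$ in $\Delta^nK$ cancel for $l\le n$, by \eqref{eq:shadow}. The other terms have degree of real part at least $\Re\kappa+2$. So $K$ and $\Delta^nK$ are bounded, and $S$ is well defined. Since $r^{-n}K\notin L^2(\Omega)$, Hardy's inequality shows that $K\notin H^n_0(\Omega)$. Therefore $S\ne0$.

\emph{Step 3: orthogonality.} Let $\eta_\rho=\eta(r/\rho)$, where $\eta$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. Then $\eta_\rho K$ is smooth on $\overline\Omega$ and lies in $H^n_0(\Omega)$. For $h\in\mathcal R$ and $z=Gh$ it follows that
\[
(\eta_\rho K,h)=(\eta_\rho\Delta^nK,z)+([\Delta^n,\eta_\rho]K,z).
\]
The commutator is a finite sum of terms $k_l(x_1,x_2)\Delta_I^l\chi$. Each $k_l$ is supported in $\rho\le r\le2\rho$ and is $O(\rho^{\Re\kappa-2n-\varepsilon})$. By \eqref{eq:decay}, applied to $\Delta_I^l\chi$, the last pairing is
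\[
O\big(\rho^{\Re\kappa-2n-\varepsilon}\cdot\rho\cdot\rho^{2n-1-\varepsilon}\big)=O(\rho^{\Re\kappa-2\varepsilon}).
\]
Taking $2\varepsilon<\Re\kappa$ and letting $\rho\to0$ gives $(K,h)=(\Delta^nK,Gh)$, that is, $(S,h)=0$. Finally, replace $S$ by its real or imaginary part, whichever is nonzero.
\end{proof}

\subsection{Proof of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Part (i) follows from Lemma \ref{lem:right} and Proposition \ref{prop:poly}(a), since $\U_1$ contains the other classes.

For (ii), Lemma \ref{lem:right} and Proposition \ref{prop:cube} give a nonzero $S\perp\mathcal R$. By Lemma \ref{lem:dual}, it is polyharmonic and is a spurious mode of $\U_{\rm P}$ and $\U_{\rm E}$. It is then a spurious mode of $\U_2$ and $\U_1$ as well.

For (iii), suppose that a subsequence is bounded in $L^2$. Passing to a further subsequence, it converges weakly to some $V$. The residuals tend to zero, so $V_j=\D^jV_0$ and $\Delta^nV_0=f$. The traces $\gamma_jU^k_j$ with $j<n$ also tend to zero. Green's formula then gives $D_j\tilde V_{j-1}=\tilde V_j$ on $\R^d$ for $j\le n$. Hence $V_0\in H^n_0(\Omega)$, so $V_0=Gf$ and $f\in\mathcal R$. This contradicts $(f,S)\ne0$.
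\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plate}]
Combine Lemma \ref{lem:plate} with Proposition \ref{prop:poly}. The exponents provided by the lemma satisfy $0<|\mu-1|\le\frac12<\pi/\omega$, so part (b) applies. The angles of the regular $12$-gon and $13$-gon are $150^\circ$ and about $152.3^\circ$.
\end{proof}

The last theorem rests on the following lemma, proved in Section \ref{sec:weight}. Its constants have the dependence stated in Theorem \ref{thm:weight}.

\begin{lemma}\label{lem:coer}
For $h\in L^2(\Omega)$,
\begin{equation}\label{eq:wreg}
\sum_{j=0}^{2n}|\D^jGh|_j\le C\|\delta^nh\|.
\end{equation}
Compactly supported tuples are dense in $X$. For $V\in X$, with $V_{2n}=0$,
\begin{equation}\label{eq:coer}
\|V\|_X\le C\sum_{j=1}^{2n}|D_jV_{j-1}-V_j|_j .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
By \eqref{eq:wreg}, $U^*\in X$. The lower bound in \eqref{eq:equiv} is \eqref{eq:coer} for $V=U-U^*$. The upper bound is the triangle inequality.

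By Lemma \ref{lem:coer} and mollification, tuples $V\in C_c^\infty(\Omega)$ are dense in $X$. For such $V$, the functions $\delta^{j-n}V_j$ lie in $H^1(\Omega)$, where ReQU networks are dense. The map $W\mapsto(\delta^{n-j}W_j)_j$ is bounded from $H^1$ to $X$. So the tuples \eqref{eq:ansatz} are dense in $X$, and the infimum of the loss is zero. Convergence of minimizing sequences follows from \eqref{eq:equiv}. So does \eqref{eq:cea}, because $\Ls_\delta(\widehat U)\le\inf_{\mathcal F}\Ls_\delta+2\sup_{\mathcal F}|\Ls_\delta-\widehat\Ls_\delta|$.
\end{proof}

\section{Corner exponents of the $2n$-order equation}\label{sec:exp}

\subsection{The characteristic determinant}
For every $m\ge1$,
\begin{equation}\label{eq:polar}
\Delta^m(r^\ell\Phi)=r^{\ell-2m}\prod_{j=0}^{m-1}\big(\partial_\theta^2+(\ell-2j)^2\big)\Phi .
\end{equation}
Put $c_j=n-1-2j$ and $L_\mu=\prod_{j=0}^{n-1}(\partial_\theta-i(\mu+c_j))$. The equation in \eqref{eq:hom} is then $L_{-\mu}L_\mu\Phi=0$.

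By variation of constants, $L_\mu$ maps $H^n_0(0,\omega)$ bijectively onto the set of $\Psi\in L^2$ with $\int\Psi e^{-i(\mu+c_j)\theta}\,d\theta=0$ for all $j$. The kernel of $L_{-\mu}$ is spanned by the functions $e^{i(-\mu+c_k)\theta}$. Centering the interval at zero, we find that the exponents are exactly the zeros of the entire function
\begin{equation}\label{eq:det}
\Det_n(\mu)=\det\left(\frac{\sin((\mu+j-k)\omega)}{\mu+j-k}\right)_{j,k=0}^{n-1}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:nondeg}]
The operator $L_{-\mu}L_\mu$ is even in $\mu$, which gives the first claim. The second is trivial for $n=1$. Let $m=n-1\ge1$ and $\ell=n-1+\mu$, and suppose that $\Delta^mw=0$.

Put $p(\xi)=\prod_{j=0}^{m-1}(\xi-\ell+2j)(\xi+\ell-2j)$. The extension of $\Phi$ by zero is of class $C^m$. By \eqref{eq:polar}, its Fourier transform, which is entire, satisfies
\[
p(\xi)\widehat\Phi(\xi)=A(\xi)+e^{-i\omega\xi}B(\xi),
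\]
where $A$ and $B$ are polynomials of degree at most $m-2$ (both zero if $m=1$). Consider
\begin{align*}
W(\xi)&=e^{-2i\omega}A(\xi)B(\xi+2)-A(\xi+2)B(\xi)\\
&=e^{-2i\omega}(p\widehat\Phi)(\xi)B(\xi+2)-(p\widehat\Phi)(\xi+2)B(\xi).
\end{align*}
The polynomials $p(\xi)$ and $p(\xi+2)$ have a common factor of degree $2m-2$, and this factor divides $W$. Since $\deg W\le2m-4$, we get $W=0$. As $e^{-2i\omega}\ne1$, comparison of leading coefficients shows that $A$ or $B$ is zero. The other is then divisible by $p$, so it is zero too. Hence $\Phi=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:plate}}
For $n=2$, \eqref{eq:det} gives
\[
\Det_2(\mu)=\frac{\mu^2\sin^2\omega-\sin^2\mu\omega}{\mu^2(\mu^2-1)} .
\]
If $\omega>\pi$, then $\Det_2(\frac12)>0>\Det_2(\pi/\omega)$, so there is a zero in $(\frac12,1)$.

Let $\omega<\pi$. Then $\Det_2(1)=\sin\omega\,(\sin\omega-\omega\cos\omega)>0$. With $c=\cos(\omega/2)$, the sign of $\Det_2(\frac32)$ is that of $3c-|4c^2-1|$, which is that of $c-\frac14$. So for $\omega\ge\omega_*$ there is a zero in $(1,\frac32]$.

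Now let $\omega<\omega_*$, and let $\mu$ be a zero with $0<\Re\mu\le\frac32$. Write $\mu\omega=a+ib$ and $k=\sin\omega/\omega$. Then $0<a\le\frac32\omega<3.96$ and, with a common sign,
\[
\sin a\cosh b=\pm ka,\qquad\cos a\sinh b=\pm kb.
\]
Suppose $b=0$. The function $|\sin a|/a$ decreases on $(0,\pi]$, increases on $[\pi,3.96]$, and is smaller than $k$ at $\frac32\omega$. So $a=\omega$, contradicting $\Det_2(1)>0$.

Suppose $b\ne0$. Then $\tan a/a=\tanh b/b\in(0,1)$, which forces $a>\pi$. Hence $\omega>2\pi/3$ and $|\cos a|\le k<0.42$. But $|\cos a|>0.68$ on $(\pi,3.96)$, a contradiction.\qed

\subsection{Proof of Lemma \ref{lem:right} for $n\le4$}
Let $\omega=\pi/2$ and $Y=\sin(\pi\mu/2)$. Expanding \eqref{eq:det} gives
\[
\Det_n(\mu)=\frac{d_nZ_n(\mu)}{\prod_{|k|<n}(\mu-k)^{n-|k|}},\qquad(d_1,d_2,d_3,d_4)=(1,-1,-4,16),
\]
where
\begin{gather*}
Z_1=Y,\qquad Z_2=Y^2-\mu^2,\qquad Z_3=Y(Y^2+\mu^4-2\mu^2),\\
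Z_4=9Y^4-(4\mu^6-14\mu^4+28\mu^2)Y^2+\mu^4(\mu^2-4)^2 .
\end{gather*}
These formulas can also be checked with the Desnanot--Jacobi identity
\[
\Det_{n+1}(\mu)\Det_{n-1}(\mu)=\Det_n(\mu)^2-\Det_n(\mu+1)\Det_n(\mu-1).
\]
The denominator has degree $n^2$ and $\Det_n$ is entire. So it suffices to show that $Z_n$ has exactly $n^2$ zeros in $|\Re\mu|\le n-\frac12$.

Let $\mu=n-\frac12+iy$ with $y\ge0$. We show below that $Z_n\ne0$ on this half-line, and that its argument changes by $\Theta_n=n\pi/4$ as $y$ goes from $0$ to $\infty$. The function $Z_n$ is real on $\R$ and is even or odd. Also $Z_n/Y^n$ tends to a nonzero constant as $|\Im\mu|\to\infty$ in the strip. The argument principle therefore gives the number of zeros as
\[
\frac{4\Theta_n+n(2n-1)\pi}{2\pi}=n^2 .
\]

On the half-line we have $2Y^2=1+i(-1)^{n-1}\sigma$, where $\sigma=\sinh\pi y$. For odd $n$, the argument of $Y$ thus changes by $\pi/4$. This settles $n=1$.

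For $n=2$, the function $2Z_2$ starts at $-\frac72$ and has imaginary part $-\sigma-6y<0$ for $y>0$. Its limiting direction is $-i$. So $\Theta_2=\pi/2$.

For $n=3$, the factor $2(Y^2+\mu^4-2\mu^2)$ starts on the positive axis and has limiting direction $i$. Its imaginary part is $\sigma+105y-20y^3$, which is positive because $\sigma>2y^5$. So $\Theta_3=\pi/4+\pi/2$.

For $n=4$, put $v=y^2$. Then
\[
\Re Z_4=-\tfrac94\sigma^2-\sigma yP_1+P_2,\qquad\Im Z_4=\sigma P_3+yP_4,
\]
with the exact coefficients
\begin{align*}
P_1&=5200.125-1617v+42v^2,\\
P_2&=7418.28515625-30638.5625v+8689.875v^2-333v^3+v^4,\\
P_3&=2793.09375-4001.375v+360.5v^2-2v^3,\\
P_4&=23804.8125-21159.25v+2191v^2-28v^3 .
\end{align*}
The polynomials $P_2,P_3,P_4$ are convex on $[0,3]$, and $P_3,P_4$ are convex on $[0,11]$. Upper bounds on subintervals can thus be checked at the endpoints.
\begin{itemize}
\item For $0<v\le\frac12$, both $P_3$ and $P_4$ are positive. So $\Im Z_4>0$.
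\item For $\frac12\le v\le3$, we have $P_1>0>P_2$. So $\Re Z_4<0$.
\item For $3\le v\le9$, both $P_3$ and $P_4$ are negative. So $\Im Z_4<0$.
\item For $9\le v\le11$, we have $P_3<-263$, $\sigma>6000$ and $yP_4<63000$. So $\Im Z_4<0$.
\item For $v\ge11$, we have $P_1>-10364$ and $P_2<73v^4$. The function $\sigma/y^7$ increases there, and $\sigma/y>5000$ at $v=11$. Hence $\sigma/y>5000$ and $\sigma y>3v^4$. So $\Re Z_4<-886\,\sigma y+73v^4<0$.
\end{itemize}
Thus $Z_4$ starts on the positive axis, enters the upper half-plane, and never returns to $[0,\infty)$. Since $Z_4/\sigma^2\to-\frac94$, we obtain $\Theta_4=\pi$.\qed

\subsection{Reduction to a Hankel matrix}
From now on $\omega=\pi/2$, $N=n-1\ge4$, and $\tau=a+ib$ with $a,b>0$. Define the polynomials $E_k(\tau)$, a form of the Mittag-Leffler polynomials, by
\[
e^{2\tau\arctan t}=\sum_{k\ge0}E_k(\tau)t^k,
\]
and put $E_k=0$ for $k<0$. Then $E_0=1$ and
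\begin{equation}\label{eq:rec}
kE_k=2\tau E_{k-1}-(k-2)E_{k-2}.
\end{equation}
Let $M(\tau)=(E_{N-j-k})_{j,k=0}^N$. This is the matrix of the Carath\'eodory--Fej\'er interpolation problem for the generating function.

\begin{lemma}\label{lem:hankel}
If $e^{\pi\tau/2}$ or $-e^{\pi\tau/2}$ is an eigenvalue of $M(\tau)$, then $\mu=-i\tau$ is an exponent. Its real part is $b$.
\end{lemma}

\begin{proof}
Let $(\alpha_k)$ be an eigenvector for $\pm e^{\pi\tau/2}$. Put $p(x_1,x_2)=\sum_k\alpha_kx_1^{N-k}x_2^k$ and
\[
w=r^\mu\big(p(x_1,x_2)e^{\tau\theta}\mp p(x_2,x_1)e^{\tau(\pi/2-\theta)}\big).
\]
Each term is a harmonic function times a polynomial of degree $n-1$, so $\Delta^nw=0$. The two terms have disjoint sets of angular frequencies, because $\mu\notin\R$. Hence $w\ne0$. With $t=\tan\theta$,
\[
w=r^\mu e^{-\tau\theta}x_1^N\Big(e^{2\tau\arctan t}\sum_k\alpha_kt^k\mp e^{\pi\tau/2}\sum_j\alpha_jt^{N-j}\Big).
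\]
The eigenvalue equation says that the bracket is $O(t^{N+1})$. So $w$ is clamped at $\theta=0$. Exchanging $x_1$ and $x_2$ sends $w$ to $\mp w$, so it is also clamped at $\theta=\pi/2$.
\end{proof}

By \eqref{eq:rec}, $2^{-k}k!E_k$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12\sqrt{l(l-1)}$, $1\le l<k$. Therefore the zeros $\xi_1,\dots,\xi_N$ of $E_N$ are real and symmetric about zero, and
\begin{equation}\label{eq:zeros}
\sum_j\xi_j^2=\tfrac16N(N-1)(N-2).
\end{equation}
Moreover, let $\nu_k$ be the spectral measure of the last coordinate vector of that matrix. It is an even probability measure, and
\begin{equation}\label{eq:q}
q_k:=\frac{E_{k-1}}{E_k}=\frac k2\int\frac{d\nu_k(\xi)}{\tau-\xi}=\frac k2\int\frac{\tau\,d\nu_k(\xi)}{\tau^2-\xi^2}.
\end{equation}
Define
\[
v_j=\frac{E_{N-j}}{E_N},\qquad\Sigma=\sum_{j=0}^Nv_j^2,\qquad x=\rho^2=\frac{N^2}{16}\Big(\frac1{a^2}+\frac1{b^2}\Big),
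\]
with $\rho>0$. When $x<1$, put
\[
\varepsilon_1=\frac{x^2(1+x)}{N(1-x)^5},\qquad\varepsilon_2=\frac{x(1+x)^2}{N(1-x)^4}.
\]

\begin{lemma}\label{lem:eig}
If $x<1$, then
\begin{equation}\label{eq:Sigma}
|\Sigma-1|\le\frac x{1-x},\qquad|\Sigma'(\tau)|\le\frac{2x}{b(1-x)^2}.
\end{equation}
Let $\eta>0$. On the open set where $x<1$ and $\varepsilon_1<\eta(|\Sigma|-\eta-\varepsilon_2)$, the matrix $M/E_N$ has a holomorphic eigenvalue $m(\tau)$ with $|m-\Sigma|<\eta$.
\end{lemma}

\begin{proof}
Since $|\tau^2-\xi^2|\ge2ab$, formula \eqref{eq:q} gives $|q_k|\le k\rho/N$. It also gives $|q_k'|\le|\Im q_k|/b$. Now $v_j=q_Nq_{N-1}\cdots q_{N-j+1}$, where we put $q_k=0$ for $k\le0$. So $|v_j|\le\rho^j$ and $|v_j'|\le j\rho^j/b$, and \eqref{eq:Sigma} follows.

Next we show that $q_k$ varies slowly with $k$. Put $t_k=1-q_k/q_{k+1}$, so that $t_0=1$. By \eqref{eq:rec}, $k/q_k+(k-2)q_{k-1}=2\tau$. Subtracting two consecutive identities gives
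\[
(k+1)t_k=1+q_k^2\big(1+(k-2)t_{k-1}\big),\qquad k\ge1.
\]
By induction, $(k+1)|t_k|\le c:=(1+x)/(1-x)$ for $0\le k<N$. Hence $|q_{k+1}-q_k|\le c\rho/N$ for all $k<N$.

Write $M/E_N=vv^T+B$, so that
\[
B_{jk}=v_{j+k}-v_jv_k=v_j\Big(\prod_{l=0}^{k-1}q_{N-j-l}-\prod_{l=0}^{k-1}q_{N-l}\Big).
\]
Changing one factor at a time gives $|B_{jk}|\le(c/N)\,j\rho^j\,k\rho^k$. Summing $\sum jx^j$ and $\sum j^2x^j$, we obtain
\[
\|B\|\le\varepsilon_2,\qquad|v^TB^lv|\le\varepsilon_1\varepsilon_2^{l-1}\quad(l\ge1).
\]
If $|m|>\varepsilon_2$ and $v^T(m-B)^{-1}v=1$, then $m$ is an eigenvalue with eigenvector $(m-B)^{-1}v$. This condition reads
\[
m-\Sigma=\sum_{l\ge1}m^{-l}\,v^TB^lv .
\]
On the disc $|m-\Sigma|\le\eta$, the right side has modulus at most $\varepsilon_1/(|\Sigma|-\eta-\varepsilon_2)<\eta$. By Rouch\'e's theorem there is exactly one solution in the disc. It is simple, and therefore holomorphic in $\tau$.
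\end{proof}

\subsection{Proof of Lemma \ref{lem:right} for $n\ge5$}
Using principal logarithms, define
\[
F_0(\tau)=\frac{\pi\tau}2-\log\frac{2^N}{N!}-\sum_{j=1}^N\log(\tau-\xi_j),\qquad F=F_0-\log m .
\]
By Lemma \ref{lem:hankel}, it suffices to find $\tau$ with $0<b<N$ and $F(\tau)\in i\pi\mathbb Z$. Since $\Re(\tau-\xi)^{-1}\le1/(2b)$ for real $\xi$,
\begin{equation}\label{eq:deriv}
\Re F_0'(\tau)\ge\frac\pi2-\frac N{2b}.
\end{equation}

\noindent\textbf{Case i: $n\ge12$.} Consider the half-strip $a\ge N$, $0.6N\le b\le0.999N$. There $x\le17/72$, so
\[
|\Sigma-1|<0.31,\qquad\varepsilon_1<0.025,\qquad\varepsilon_2<0.1 .
\]
Lemma \ref{lem:eig} applies with $\eta=0.05$. It gives $|m-1|<0.36$, and hence $|\log m|<0.45$.

On the left side of the half-strip, $\tau=N(1+iy)$ with $0.6\le y<1$. Each number $\zeta=\xi_j^2/\tau^2$ then satisfies $0\le\Re\zeta\le|\Im\zeta|$. Hence
\[
|1-\zeta|^2\ge1-2\Re\zeta+2(\Re\zeta)^2\ge e^{-2\Re\zeta}.
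\]
By symmetry of the zeros, $\prod_j|\tau-\xi_j|=|\tau|^N\prod_j|1-\xi_j^2/\tau^2|^{1/2}$. With \eqref{eq:zeros} and Stirling's upper bound for $N!$, this yields
\begin{align*}
-\Re F_0&\ge N\Big(1+\log2-\frac\pi2+\frac{\log(1+y^2)}2-\frac{1-y^2}{12(1+y^2)^2}\Big)-\frac{\log(2\pi N)}2-\frac1{12N}\\
&\ge0.247N-\frac{\log(2\pi N)}2-\frac1{12N}>0.5,
\end{align*}
since $N\ge11$. So $\Re F<0$ on the left side. On the other hand, $\Re F>0$ when $a$ is large.

By the standard crossing property of a rectangle, the set $\{\Re F=0\}$ contains a connected set that meets the bottom side at a point $\tau_1$ and the top side at a point $\tau_2$. Averaging \eqref{eq:deriv} over the segment from $\tau_1$ to $\tau_2$ gives
\[
|F(\tau_2)-F(\tau_1)|\ge\int_{0.6N}^{0.999N}\Big(\frac\pi2-\frac N{2b}\Big)db-0.9\ge0.371N-0.9>\pi .
\]
The function $F$ is purely imaginary on the connected set. It therefore takes a value in $i\pi\mathbb Z$ there.

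\smallskip
\noindent\textbf{Case ii: $5\le n\le11$.} We work in the disc $|\tau-\tau_0|\le0.12$, with $\tau_0$ given in the table. Each row is one evaluation of the recurrence \eqref{eq:rec}. The real and imaginary parts of $F_0(\tau_0)$ and $\log\Sigma(\tau_0)$ are accurate to within $0.001$. The last column is an upper bound for $x$ on the disc.
\[
\begin{array}{cccccc}
\toprule
n&\tau_0&F_0(\tau_0)&\log\Sigma(\tau_0)&k&x\le\\
\midrule
5&4.16+3.86i&-0.002+3.009i&-0.003-0.125i&1&0.133\\
6&5.17+4.12i&0.019+2.994i&0.010-0.147i&1&0.159\\
7&6.16+4.35i&0.023+2.971i&0.023-0.166i&1&0.188\\
8&7.15+4.56i&0.027+2.954i&0.036-0.183i&1&0.218\\
9&9.42+7.46i&0.000+6.167i&0.006-0.114i&2&0.121\\
10&10.50+7.71i&0.013+6.166i&0.013-0.124i&2&0.135\\
11&11.57+7.93i&0.028+6.150i&0.020-0.133i&2&0.151\\
\bottomrule
\end{array}
\]
In every row,
\[
|F_0(\tau_0)-\log\Sigma(\tau_0)-ik\pi|<0.015,\qquad|\Sigma(\tau_0)|>0.995 .
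\]
On every disc we have $3.74\le b<N$, $\varepsilon_1<0.029$ and $\varepsilon_2<0.125$. By \eqref{eq:Sigma}, $|\Sigma-\Sigma(\tau_0)|<0.023$. So Lemma \ref{lem:eig} applies with $\eta=0.04$, and it gives $|\log m-\log\Sigma(\tau_0)|<0.066$. Thus $F-ik\pi$ differs from $F_0-F_0(\tau_0)$ by less than $0.081$.

By \eqref{eq:deriv}, $\Re F_0'>0.78$ on each disc. Hence $|F_0-F_0(\tau_0)|>0.093$ on its boundary. Rouch\'e's theorem now gives a zero of $F-ik\pi$ in the disc.\qed

\section{The weighted first-order system}\label{sec:weight}

\subsection{Some useful inequalities}
On a bounded Lipschitz domain there is a constant $H\ge1$ such that the Hardy--Rellich inequality
\begin{equation}\label{eq:HR}
\|\delta^{-k}v\|\le H\|\D^kv\|,\qquad v\in H^k_0(\Omega),\quad1\le k\le n,
\end{equation}
holds. On a convex domain of any dimension, Owen \cite{O} proved it with the constant $2^k/(2k-1)!!$. So one may then take $H=2$. All constants in this section depend only on $n$ and $H$.

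The second inequality bounds each component of a tuple by an earlier one. Let $V_{2n}=0$ and $R_j=D_jV_{j-1}-V_j$.

\begin{lemma}\label{lem:cacc}
Assume one of the following:
\begin{enumerate}[\rm(a)]
\item $w=\delta$, $k=0$, and $V\in X$ has compact support;
\item $w=(\delta-\varepsilon)_+$ with $\varepsilon>0$, $k=n$, $V\in H^1_{\rm loc}(\Omega)$ and $V_n\in L^2(\Omega)$.
\end{enumerate}
Put $A_j=\|w^{j-n}V_j\|$ for $j\ge k$, with $w^0=1$, and $\varrho=\sum_{j>k}\|w^{j-n}R_j\|$. Then $A_j\le C(A_k+\varrho)$ for $k\le j<2n$.
\end{lemma}

\begin{proof}
Let $k<j<2n$. The function $w^{2(j-n)}V_j$ has compact support, the formal adjoint of $D_j$ is $-D_{j+1}$, and $|\nabla w|\le1$. Integrating by parts and using $D_{j+1}V_j=V_{j+1}+R_{j+1}$, we obtain
\[
A_j^2=\big(w^{2(j-n)}V_j,\,D_jV_{j-1}-R_j\big)\le A_{j-1}\big(A_{j+1}+\varrho+2nA_j\big)+A_j\varrho .
\]
Suppose $A_{j+1}\le C(A_j+\varrho)$. Then either $A_j\le\varrho$, or we may divide by $A_j$. In both cases $A_j\le C'(A_{j-1}+\varrho)$. Since $A_{2n}=0$, downward induction gives this bound for all $j>k$. Iterating it proves the lemma.
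\end{proof}

\subsection{Proof of Lemma \ref{lem:coer}}
Let $z=Gh$. By \eqref{eq:HR},
\[
\|\D^nz\|^2=|(h,z)|\le H\|\delta^nh\|\,\|\D^nz\|.
\]
For $j<n$, apply \eqref{eq:HR} of order $n-j$ to the components of $\D^jz$, and sum the squares using Plancherel's theorem. This gives $|\D^jz|_j\le H\|\D^nz\|$. For $n<j<2n$, apply Lemma \ref{lem:cacc}(b) to $V_j=\D^jz$. This tuple is in $H^1_{\rm loc}$ by interior regularity, and its only nonzero residual is $R_{2n}=h$. Letting $\varepsilon\to0$ proves \eqref{eq:wreg}.

Next let $V\in X$ and $\eta_\varepsilon=\eta(\delta/\varepsilon)$, with $\eta$ as in the proof of Proposition \ref{prop:cube}. The function $\delta|\nabla\eta_\varepsilon|$ is uniformly bounded and supported in $\{\delta\le2\varepsilon\}$. By dominated convergence, $\eta_\varepsilon V\to V$ in $X$.

It therefore suffices to prove \eqref{eq:coer} for $V$ of compact support. Put $\varrho=\sum_j|R_j|_j$, $h=\delta^{-2n}V_0$ and $z=Gh$. Integration by parts and \eqref{eq:wreg} give
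\[
|V_0|_0^2=(h,V_0)=\sum_{j=1}^{2n}(-1)^j(\D^{2n-j}z,R_j)
\le\sum_{j=1}^{2n}|\D^{2n-j}z|_{2n-j}\,|R_j|_j\le C|V_0|_0\,\varrho .
\]
So $|V_0|_0\le C\varrho$. Lemma \ref{lem:cacc}(a) then gives $|V_j|_j\le C\varrho$ for all $j$. The remaining terms of $\|V\|_X$ are bounded through $D_{j+1}V_j=V_{j+1}+R_{j+1}$.\qed

\section{Conclusion}
For clamped problems, the standard MIM loss certifies the error on the square exactly up to order eight. At every higher order it has minimizing sequences with wrong limits, on cubes of every dimension $d\ge2$. For plates, the penalized losses fail in the same way once an angle reaches $2\arccos\frac14$. Weighting the $j$-th residual by $\delta^{j-n}$ removes these failures. It gives C\'ea's lemma for every order, with a constant that is independent of the dimension on convex domains.

Three questions are not settled here. We have proved stability for $n\le4$ only on the square; in dimension $d\ge3$, corners of higher codimension also have to be studied. Our negative results concern the loss, and they do not say which minimizing sequence a particular optimizer produces. Finally, we have not derived rates for the approximation term in \eqref{eq:cea}.

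\end{document}
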